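# The Dimension Cost of Binarizing a Knowledge Graph Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized CP decomposition (B-CP) scores knowledge graph triples with one-bit embeddings and bitwise operations. We study how many binary dimensions are needed to replace a real CP model of dimension $R$ that approximates every entry of the graph's boolean tensor within $1/3$. For graphs with one relation we determine the worst-case exponent: $O(R^{3/2})$ dimensions always suffice for error $2/5$, and $\Omega(R^{3/2}/\log R)$ can be necessary. Even if B-CP only has to rank true objects above false ones, $\Omega(R^{5/4}/\log R)$ dimensions can be necessary. With many relations, approximation is strictly more expensive. Its exponent lies between $1+3/(2\omega)\ge 5/3$ and $5/2$, where $\omega$ is the exponent of matrix multiplication. The hard graphs have exponentially many entities. For one relation on $N_e\ge2$ entities, $O(R\sqrt{\log N_e})$ dimensions suffice.

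## 1. Introduction

A knowledge graph records facts as triples, such as (Kyoto, Japan, locatedIn). Embedding methods assign a vector to each entity and relation and score a triple by combining its three vectors. The canonical polyadic (CP) model uses their trilinear product and is a standard method for predicting missing facts [2, 3].

Kishimoto, Hayashi, Akai and Shimbo [1] introduced B-CP, in which every coordinate is $+\Delta$ or $-\Delta$. A score can then be computed with XNOR and a bit count. In their experiments, two to four times the real dimension was enough to match the accuracy of CP. They also proved that every graph with $N_e$ entities and $N_r$ relations has an exact B-CP representation of dimension $8N_eN_r$.

That theorem does not say whether a *small* real model has a *small* binary replacement. This is the question on which the use of B-CP for compression depends. Two extreme cases are understood.

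- If a boolean matrix has **exact** rank $R$, a theorem of Hambardzumyan, Lovett and Shirley [4] gives an exact B-CP representation of dimension $O(R\log R)$.
- If the real model only gets the **signs** right, with a vanishing margin, then no function of its dimension bounds the binary dimension [5].

We treat the case in between, where a real model of dimension $R$ approximates the graph with constant entrywise error. The standard lower-bound methods (rank, packing and discrepancy) give at most $O(R)$ here, so one might expect binarization to be almost free. We show that it is not, and that for one relation the correct exponent is $3/2$. Table 1 lists the results.

**Table 1.** Worst-case B-CP dimension for graphs that real CP approximates within $1/3$ in dimension $R$. The earlier upper bounds are explained in Section 2.3. The earlier lower bounds known to us are linear in $R$.

| Graphs | Requirement on B-CP | Earlier upper bound | New upper bound | New lower bound |
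|---|---|---|---|---|
| One relation | error $2/5$ | $O(R^2)$ | $O(R^{3/2})$ | $\Omega(R^{3/2}/\log R)$ |
| One relation | true above false | $O(R^2)$ | $O(R^{3/2})$ | $\Omega(R^{5/4}/\log R)$ |
| Many relations | error $2/5$ | $O(R^6)$ | $O(R^{5/2})$ | $R^{5/3-o(1)}$ |

The obstruction is that a B-CP score is an integer multiple of $\Delta^3$. To tell many entities apart, a low-dimensional integer score must take many different values. The rest of the graph must then be represented at a comparably large amplitude, and B-CP can increase amplitude only by adding coordinates. A real model can place its many values close together and pays no such price.

All results concern the existence of representations. We make no claim about training.

## 2. Related Work

### 2.1. Expressiveness of Embeddings

Full expressiveness was established for real CP in [2] and for B-CP in [1]. For one relation, our parameter $R$ is the approximate rank, whose convex geometry was studied by Alon, Lee, Shraibman and Vempala [6]. Bangachev, Bresler, Kogan and Polyanskiy [7] relate dimension to margin for real retrieval embeddings.

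### 2.2. Quantization

Random hyperplanes turn angles into Hamming distances [8]. Much shorter codes exist when the decoder is unrestricted [9], but such codes are not scored by a bit count. Bit streams of length $L$ that multiply two scalars with error $O(1/L)$ are known in stochastic computing [10]. Lemma A.2 is a three-factor version of that idea.

### 2.3. Sums of Sign Tensors

The closest earlier work is [4]. It writes a boolean matrix of exact rank $R$ as a signed sum of $O(R\log R)$ all-one rectangles, and gives the bound $O(R^2\log^2R)$ for third-order tensors. Our Theorem 2 shows that the near-linear matrix bound has no analogue for approximate rank.

The usual way to approximate a bounded tensor by sign tensors is to write it as $\nu$ times a convex combination of rank-one sign tensors and sample $O(\nu^2\log N)$ of them, where $N$ is the number of entries. One can take $\nu=O(\sqrt R)$ for matrices [11] and $\nu=O(R^{5/2})$ for third-order tensors [12, 13]. A net argument reduces $\log N$ to $O(R)$, which gives the earlier bounds in Table 1.

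Our proofs use several classical ideas. Lemma B.2 is the polynomial method for sets with few inner products [14]. The correlation estimate in Lemma B.3 is the discriminator argument for threshold circuits [15]. The use of Kashin subspaces to express inner products through bounded coordinates comes from work on Grothendieck's inequality [16].

## 3. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\circ$ for the entrywise product. The symbol $\log$ means base 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

For a bounded set $A\subset\mathbb R^d$, its Gaussian width is $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. Width is additive under Minkowski sums and is unchanged by taking convex hulls. The polar of a convex body $K$ is $K^\circ$.

We use four standard results. The first is from [17], and the others can be found in [18].

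**Fact 1 (John; Kiefer–Wolfowitz).** Given a finite spanning subset of $\mathbb R^d$, there are an invertible linear map and a probability measure $\mu$ on the set such that the images $u$ satisfy $\mathbb E_\mu uu^{\mathrm T}=I$, and every image satisfies $\|u\|_2^2\le d$.

**Fact 2 (Kashin; Szarek).** There is an absolute constant $\kappa$ with the following property. With probability greater than $1/2$, a uniformly random $2R$-dimensional subspace $E\subset\mathbb R^{3R}$ satisfies $\|z\|_2\le\kappa\|z\|_1/\sqrt{3R}$ for all $z\in E$.

**Fact 3 (Figiel–Tomczak-Jaegermann; Pisier).** For every symmetric convex body $K\subset\mathbb R^d$ there is an invertible linear map $\Phi$ with $w(\Phi K)\,w((\Phi K)^\circ)\le Cd\log(d+1)$.

**Fact 4 (Sudakov).** For every integer $N\ge2$, a finite set $A\subset\mathbb R^d$ can be covered by $N$ Euclidean balls of radius $Cw(A)/\sqrt{\log N}$.

## 4. Tensor Decomposition for Knowledge Graphs

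### 4.1. CP and B-CP

A knowledge graph is a tensor $\mathcal X\in\{0,1\}^{N_e\times N_e\times N_r}$, where $x_{ijk}=1$ means that relation $k$ holds between subject $i$ and object $j$. A pair $(i,k)$ is a *query*.

A CP model of dimension $R$ has scores $\theta_{ijk}=\sum_{d\in[R]}a_{id}b_{jd}c_{kd}$ with real factors. A B-CP model of dimension $D$ has scores
$$\theta^{(\mathrm b)}_{ijk}=\Delta^3S_{ijk},\qquad S_{ijk}=\sum_{d\in[D]}a_{id}b_{jd}c_{kd},\qquad a_{id},b_{jd},c_{kd}\in\{\pm1\},$$
where $\Delta>0$ is arbitrary. We call $S$ the *integer score*.

A *ternary term* is a rank-one tensor whose factors have entries in $\{-1,0,1\}$. Each such factor is the average of two sign vectors. Hence any positive multiple of a sum of $D$ ternary terms is a B-CP model of dimension $8D$.

### 4.2. Measures of Dimension

Scores $\theta$ *$\delta$-fit* $\mathcal X$ if $|\theta_{ijk}-x_{ijk}|\le\delta$ for all triples. They *rank* $\mathcal X$ if, in every query, each true object scores strictly higher than each false object. Ranking corresponds to perfect filtered object prediction.

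We compare three positive integers:

- $R(\mathcal X)$ is the least dimension of a real CP model that $1/3$-fits $\mathcal X$.
- $D_{\rm fit}(\mathcal X)$ is the least dimension of a B-CP model that $2/5$-fits $\mathcal X$.
- $D_{\rm rank}(\mathcal X)$ is the least dimension of a B-CP model that ranks $\mathcal X$.

Clearly $D_{\rm rank}\le D_{\rm fit}$. The binary model is given the larger tolerance to leave room for rounding. Replacing $2/5$ by any fixed number in $(1/3,1/2)$ changes only the constants.

## 5. Main Results

### 5.1. Binarizing an Arbitrary CP Model

The first theorem assumes only that the scores are bounded. The factors may be arbitrarily large or ill-conditioned.

**Theorem 1.** *Let $\theta$ be a real CP model of dimension $R$ with all scores in $[-1,1]$, and let $0<\varepsilon\le1$. Put $\Lambda=\min\{\log(2N_eN_r),\,R\log(2/\varepsilon)\}$. There is a B-CP model with $|\theta^{(\mathrm b)}_{ijk}-\theta_{ijk}|\le\varepsilon$ for all triples and dimension*
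$$D\le \frac{CR\sqrt\Lambda}{\varepsilon}\quad\text{if }N_r=1,\qquad D\le \frac{CR^2\sqrt\Lambda}{\varepsilon}\quad\text{in general}.$$
*In particular, $D_{\rm fit}(\mathcal X)\le CR(\mathcal X)^{3/2}$ for graphs with one relation, and $D_{\rm fit}(\mathcal X)\le CR(\mathcal X)^{5/2}$ for all graphs.*

*Proof.* See Appendix A. ∎

### 5.2. Optimality for One Relation

Our hard graphs have a simple form. Each entity has a type. Whether two distinct entities are related depends only on their types, and every entity is related to itself.

**Theorem 2.** *For every sufficiently large power $n$ of $16$, there is an explicit graph $\mathcal X_n$ with one relation and $n2^n$ entities such that*
$$R(\mathcal X_n)\le Cn,\qquad D_{\rm fit}(\mathcal X_n)\ge \frac{c\,n^{3/2}}{\log n}.$$
*The lower bound holds even if each query may apply its own positive scale and offset to the B-CP scores.*

*Proof.* See Appendix B. ∎

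Thus $3/2$ is the optimal exponent for one relation. By Theorem 1, any one-relation family attaining it must have $\log N_e\ge R^{1-o(1)}$, so the large number of entities is unavoidable.

The separation also holds in bits. By Lemma B.1 and identity (C.2), the real model for $\mathcal X_n$ can be built from $O(n)$ rank-one sign matrices carrying three different weights. It therefore needs only $O(n)$ bits per entity. What makes B-CP expensive on this graph is that all of its coordinates have the same weight.

### 5.3. Many Relations Cost More

Let $\omega$ be the exponent of matrix multiplication, so that the trilinear form $\operatorname{tr}(ABC)$ on $q\times q$ matrices has rank $q^{\omega+o(1)}$. The exponent is the same over $\mathbb R$ and $\mathbb C$.

**Theorem 3.** *There is a sequence of multi-relational graphs $\mathcal Y$ with $R(\mathcal Y)\to\infty$ and*
$$D_{\rm fit}(\mathcal Y)\ge R(\mathcal Y)^{\,1+3/(2\omega)-o(1)}.$$
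*This also holds with a positive scale and an offset for each query.*

*Proof.* See Appendix B. ∎

Strassen's bound $\omega<3$ [19] already makes this exponent larger than $3/2$. The bound $\omega\le9/4$ [20, 21] makes it at least $5/3$. Fast matrix multiplication enters by supplying an unusually small real model.

### 5.4. Preserving the Order of Scores

The same lower bounds apply when score values are irrelevant. Say that a B-CP model *preserves the order* of $\theta$ if $\theta_{ijk}\ge\theta_{ij'k}+1/3$ always implies $S_{ijk}>S_{ij'k}$. By Theorem 1, dimension $O(R^{3/2})$ suffices for one relation when the real scores lie in $[-1,1]$.

**Theorem 4.** *There are real CP models with one relation, scores in $[-1,1]$ and dimension $R\to\infty$ for which every order-preserving B-CP model has $D\ge cR^{3/2}/\log R$. With many relations, there are such models requiring $D\ge R^{1+3/(2\omega)-o(1)}$.*

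*Proof.* See Appendix B. ∎

### 5.5. Ranking True Objects Above False Ones

The weakest requirement ignores the real scores and asks only that B-CP rank the graph. False triples may now receive widely scattered scores, so the proof of Theorem 2 no longer applies. The cost is still superlinear.

**Theorem 5.** *The graphs $\mathcal X_n$ of Theorem 2 satisfy*
$$\frac{c\,n^{5/4}}{\log n}\le D_{\rm rank}(\mathcal X_n)\le C\,n^{5/4}.$$

*Proof.* See Appendix C. ∎

The exponent has an informal explanation. Each type needs about $n$ coordinates to distinguish its members. Two types then share about $n^2/D$ coordinates, which creates interference of that size. The pattern between types can be produced only at amplitude $D/\sqrt n$, so $D/\sqrt n\gtrsim n^2/D$. The proof makes this reasoning valid for arbitrary embeddings by measuring Gaussian widths instead of counting coordinates.

## 6. Conclusion

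For one relation, an exact low-rank model can be binarized at a logarithmic overhead [4], whereas an approximate one can require a factor of about $\sqrt R$ more dimensions, and never more than $O(\sqrt R)$. A polynomial overhead persists for ranking, and the overhead for fitting grows when there are many relations. On the positive side, the overhead for one relation is at most $O(\sqrt{\log N_e})$, which is small for graphs of realistic size.

Two exponents remain undetermined. The worst-case ranking exponent for one relation lies in $[5/4,3/2]$, and the fitting exponent for many relations lies in $[5/3,5/2]$. Theorem 5 shows that improving the first lower bound will require a different family of graphs.

## Appendix A. Proof of Theorem 1

We first rewrite the model with bounded factors and then round each product. In this appendix the sets of subjects and objects may differ.

**Lemma A.1.** *Let $\theta$ have CP rank at most $R$ and entries in $[-1,1]$. Then*
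$$\theta_{ijk}=\rho\sum_{l\in[M]}\alpha_{il}\beta_{jl}\gamma_{kl},\qquad \alpha_{il},\beta_{jl},\gamma_{kl}\in[-1,1],\qquad 0<\rho\le C/\sqrt M,$$
*where $M=3R$ if $N_r=1$, and $M=9R^2$ in general.*

*Proof.* Apply Fact 1 to the subject vectors and to the object vectors, each within its own span, and call the resulting measures $\mu,\mu'$. After padding with zeros, we obtain
$$\theta_{ijk}=u_i^{\mathrm T}W_kv_j,\qquad u_i,v_j\in\mathbb R^R,\qquad\|u_i\|_2,\|v_j\|_2\le\sqrt R,$$
with $\|W_k\|_F^2=\mathbb E_{i\sim\mu,\,j\sim\mu'}\theta_{ijk}^2\le1$.

Put $m=3R$. Apply Fact 2 twice to a random orthogonal decomposition. This gives $\mathbb R^m=U\oplus U_1\oplus U_2$, with summands of dimension $R$, such that both $E_1=U\oplus U_1$ and $E_2=U\oplus U_2$ satisfy $\|z\|_2\le\kappa\|z\|_1/\sqrt m$. Identify $\mathbb R^R$ with $U$.

We use the following consequence of the Hahn–Banach theorem. If $\|z\|_2\le\lambda\|z\|_1$ on a subspace $E$, then every $u\in E$ is the orthogonal projection onto $E$ of some $\tilde u$ with $\|\tilde u\|_\infty\le\lambda\|u\|_2$. Indeed, one extends the functional $\langle u,\cdot\rangle$ from $(E,\|\cdot\|_1)$.

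Lifting from $E_1$ in this way gives $\tilde u_i\in u_i+U_2$ and $\tilde v_j\in v_j+U_2$, with all coordinates at most $\kappa$ in absolute value.

*One relation.* The vector $y_j=W_1v_j$ satisfies $\|y_j\|_2^2=\mathbb E_{i\sim\mu}\theta_{ij1}^2\le1$. Lifting from $E_2$ gives $\tilde y_j\in y_j+U_1$ with $\|\tilde y_j\|_\infty\le\kappa/\sqrt m$. By orthogonality, $\theta_{ij1}=\langle\tilde u_i,\tilde y_j\rangle$. Take $\rho=\kappa^2/\sqrt m$ and $\gamma_{1l}=1$.

*General case.* A matrix $Z\in E_2\otimes E_2$ has all of its rows and columns in $E_2$. Using the rows, then the triangle inequality, then the columns,
$$\sum_{a,b}|Z_{ab}|\ge\frac{\sqrt m}{\kappa}\sum_a\|Z_{a:}\|_2\ge\frac{\sqrt m}{\kappa}\Big(\sum_b\|Z_{:b}\|_1^2\Big)^{1/2}\ge\frac m{\kappa^2}\|Z\|_F .$$
So $W_k\in U\otimes U$ has a lift $\widetilde W_k$ from $E_2\otimes E_2$ whose entries are at most $\kappa^2/m$ in absolute value. Since $\tilde u_i\tilde v_j^{\mathrm T}\in E_2\otimes E_2$,
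$$\tilde u_i^{\mathrm T}\widetilde W_k\tilde v_j=\tilde u_i^{\mathrm T}W_k\tilde v_j=\theta_{ijk}.$$
The left side is a sum of $m^2$ products of the required form, with $\rho=\kappa^4/m$. ∎

**Lemma A.2.** *For every power of two $L$ there is a random function $Z(\alpha,\beta,\gamma)$ on $[-1,1]^3$ that is always a sum of at most $CL$ ternary terms and satisfies*
$$\mathbb E Z(\alpha,\beta,\gamma)=L\alpha\beta\gamma,\qquad |Z(\alpha,\beta,\gamma)-L\alpha\beta\gamma|\le C.$$

*Proof.* We start with a construction that uses $O(L^4)$ terms. Let $\xi_1,\dots,\xi_4$ be independent and uniform on $[0,1)$. Put $\hat\alpha=\lfloor L\alpha+\xi_1\rfloor/L$, and define $\hat\beta,\hat\gamma$ in the same way from $\xi_2,\xi_3$. Then
$$Z=\lfloor L\hat\alpha\hat\beta\hat\gamma+\xi_4\rfloor$$
is unbiased and has error at most $4$. For fixed $\xi$, it is an integer of magnitude at most $L$ that is constant on each of at most $(2L+1)^3$ boxes. It is therefore a sum of at most $L(2L+1)^3$ ternary terms.

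To reduce the number of terms, let $h=2^{\lfloor(\log L)/3\rfloor}$. Write $\alpha=\alpha_1+\alpha'/h$ with $\alpha_1=\lfloor h\alpha\rfloor/h$, and do the same for $\beta$ and $\gamma$. Then
$$L\alpha\beta\gamma=\frac L{h^3}(h\alpha_1)(h\beta_1)(h\gamma_1)+\frac Lh\big(\alpha'\beta\gamma+\alpha_1\beta'\gamma+\alpha_1\beta_1\gamma'\big).$$
The coefficient $L/h^3$ is an integer, and each of $h\alpha_1,h\beta_1,h\gamma_1$ is a sum of $h$ numbers in $\{-1,0,1\}$. So the first summand is exactly a sum of $L$ ternary terms. The remainder consists of three instances of the original problem with parameter $L/h\le2L^{2/3}$.

Apply this reduction four times. It uses at most $40L$ exact terms and leaves $81$ instances with parameter at most $8L^{16/81}\le8L^{1/4}$. The first construction handles each of them with $O(L)$ terms. The result is unbiased and has error at most $324$. ∎

*Proof of Theorem 1.* The subject slices $\theta_{i::}$ lie in the sup-norm unit ball of a space of dimension at most $R$. By a volume comparison, a maximal $\varepsilon/4$-separated family of them has at most $(9/\varepsilon)^R$ members. Choose such representatives for subjects, objects and relations.

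Replacing all three indices by their representatives changes a score by at most $3\varepsilon/4$. It therefore suffices to approximate the subtensor of representatives within $\varepsilon/4$ and give every index the code of its representative. The number $N$ of entries of this subtensor satisfies $\log(4N)\le C\Lambda$.

Apply Lemma A.1 to the subtensor, and use an independent copy of Lemma A.2 for each of the $M$ products. Let $S$ be the sum of the results. By Hoeffding's inequality and a union bound over the entries, with positive probability
$$\max_{i,j,k}\Big|\frac\rho LS_{ijk}-\theta_{ijk}\Big|\le\frac{C\rho\sqrt{M\Lambda}}L\le\frac{C\sqrt\Lambda}L .$$
A power of two $L=O(\sqrt\Lambda/\varepsilon)$ makes this at most $\varepsilon/4$. As $S$ is a sum of $O(ML)$ ternary terms, we obtain a B-CP model of dimension $O(M\sqrt\Lambda/\varepsilon)$.

Finally, a $1/3$-fit has scores of magnitude at most $4/3$. Rescale it and approximate it within $2/5-1/3$. Here $\Lambda=O(R)$, which gives the bounds on $D_{\rm fit}$. ∎

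## Appendix B. Proofs of Theorems 2–4

All three theorems follow from one construction.

**Definition B.1.** Let $V$ be a set of $n$ *types*. A tensor $\mathcal T\in\{\pm1\}^{V\times V\times[N_r]}$ is an *$\eta$-pattern* if there is a set $V_0\subset V$ such that:

- (a) $\big|\sum_{\sigma,\tau,k}t_{\sigma\tau k}\,a_\sigma b_\tau c_k\big|\le\eta n^2N_r$ for all $a,b,c$ with entries in $[-1,1]$;
- (b) $\sum_\tau t_{\sigma\tau k}=0$ for all $\sigma\in V_0$ and all $k$;
- (c) at least $nN_r/4$ pairs $(\sigma,k)\in V_0\times[N_r]$ have $t_{\sigma\sigma k}=-1$.

The pairs in (c) are called *active*.

The graph $\mathcal X(\mathcal T,m)$ has entity set $V\times\{0,1\}^m$. For $i=(\sigma,f)$ and $j=(\tau,g)$, the triple $(i,j,k)$ is true exactly when $t_{\sigma\tau k}=1$ or $i=j$.

**Lemma B.1.** $R(\mathcal X(\mathcal T,m))\le\operatorname{rank}\mathcal T+C(m+\log n)$.

*Proof.* Choose random vectors $z_i\in\{\pm1\}^d$ with $d=\lceil C\log N_e\rceil$, and put $e_{ij}=\langle z_i,z_j\rangle/d$. Then $e_{ii}=1$. By Hoeffding's inequality, some choice has $|e_{ij}|\le1/6$ for all $i\ne j$. Set
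$$\theta_{ijk}=\tfrac12+\tfrac14t_{\sigma\tau k}+\tfrac12e_{ij}.$$
False triples have scores in $[1/6,1/3]$, and true triples have scores in $[2/3,5/4]$. ∎

**Lemma B.2.** *Let $a_i,b_i\in\mathbb R^D$ for $i\in I$. Suppose that each set $\Gamma_i=\{\langle a_i,b_j\rangle:j\in I\setminus\{i\}\}$ has at most $s$ elements and does not contain $\langle a_i,b_i\rangle$. Then $|I|\le(D+1)^s$.*

*Proof.* The polynomial $p_i(z)=\prod_{l\in\Gamma_i}(\langle a_i,z\rangle-l)$ is nonzero at $b_i$ and vanishes at every other $b_j$. The $p_i$ are thus linearly independent. They have degree at most $s$, so there are at most $\binom{D+s}s\le(D+1)^s$ of them. ∎

Consider a B-CP model on these entities, possibly with additional objects. For $i=(\sigma,f)$ with $(\sigma,k)$ active, let $\operatorname{spr}(i,k)$ be the maximum minus the minimum of $S_{ijk}$ over the entities $j\neq i$ in $\{\sigma\}\times\{0,1\}^m$. For all other queries put $\operatorname{spr}(i,k)=0$.

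**Lemma B.3.** *Let $\mathcal T$ be an $\eta$-pattern, with $m$ sufficiently large and $\eta\ge1/m$. Suppose that a B-CP model of dimension $D$ has the following two properties.*

1. *If $(\sigma,k)$ is active and $i\ne j$ lie in $\{\sigma\}\times\{0,1\}^m$, then $S_{iik}\ne S_{ijk}$.*
2. *For each $f\in\{0,1\}^m$ there are objects $(j_\tau)_{\tau\in V}$ such that, for all $\sigma\in V_0$ and all $k$,*
$$\sum_\tau t_{\sigma\tau k}\,S_{(\sigma,f),\,j_\tau,\,k}\ \ge\ \frac n{10}\operatorname{spr}((\sigma,f),k).$$

*Then $D\ge cm/(\eta\log m)$.*

*Proof.* If $D\ge m^2$ there is nothing to prove. Otherwise,
$$s=\Big\lfloor\frac{m-1}{\log(D+1)}\Big\rfloor\ge \frac{cm}{\log m}.$$

Fix an active pair $(\sigma,k)$, and let $I$ be the set of $i=(\sigma,f)$ with $\operatorname{spr}(i,k)<s$. Scores are integers, so each $i\in I$ gives at most $s$ different scores to the other members of $I$. Lemma B.2, applied to the vectors $a_{i:}\circ c_{k:}$ and $b_{i:}$, yields $|I|\le(D+1)^s\le2^{m-1}$. Hence the average of $\operatorname{spr}((\sigma,f),k)$ over $f$ is at least $s/2$.

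By (c), some $f$ satisfies $\sum_{\sigma\in V_0,k}\operatorname{spr}((\sigma,f),k)\ge nN_rs/8$. For this $f$,
$$\frac{n^2N_r\,s}{80}\le\sum_{\sigma\in V_0}\sum_{\tau,k}t_{\sigma\tau k}\,S_{(\sigma,f),\,j_\tau,\,k}\le D\eta\,n^2N_r .$$
The second inequality applies (a) to each of the $D$ terms of $S$, with the subject factor set to zero outside $V_0$. Thus $D\ge s/(80\eta)$. ∎

**Corollary B.1.** *Let $\mathcal T,\eta,m$ be as in Lemma B.3. A B-CP model that $2/5$-fits $\mathcal X(\mathcal T,m)$, possibly after a positive scale and an offset in each query, has $D\ge cm/(\eta\log m)$.*

*Proof.* The hypothesis gives $\lambda_{ik}>0$ and $\beta_{ik}$ with
$$|S_{ijk}-\beta_{ik}-\lambda_{ik}x_{ijk}|\le\tfrac25\lambda_{ik}.$$
Property 1 follows, as does $\operatorname{spr}(i,k)\le\lambda_{ik}$.

Given $f$, choose $g\ne f$ and put $j_\tau=(\tau,g)$. For $i=(\sigma,f)$ we have $x_{ij_\tau k}=(1+t_{\sigma\tau k})/2$, and therefore
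$$t_{\sigma\tau k}\big(S_{ij_\tau k}-\beta_{ik}-\lambda_{ik}/2\big)\ge\lambda_{ik}/10 .$$
Summing over $\tau$ and using (b) gives property 2. ∎

It remains to supply patterns. Let $q=2^\ell$, $V=\mathbb F_2^\ell\times\mathbb F_2^\ell$ and $n=q^2$, and write $\sigma=(\sigma_1,\sigma_2)$.

*Proof of Theorem 2.* Take one relation and
$$t_{\sigma\tau}=-(-1)^{\sigma_1\cdot\tau_2+\sigma_2\cdot\tau_1}.\tag{B.1}$$
The rows of this matrix are orthogonal, so its operator norm is $\sqrt n$ and (a) holds with $\eta=n^{-1/2}$. Every row with $\sigma\ne0$ sums to zero, and every diagonal entry is $-1$. Hence (b) and (c) hold with $V_0=V\setminus\{0\}$.

Define $\mathcal X_n=\mathcal X(\mathcal T,n)$. Lemma B.1 gives $R(\mathcal X_n)\le Cn$, and Corollary B.1 gives $D\ge cn^{3/2}/\log n$. ∎

*Proof of Theorem 3.* Index the relations by $V$ as well, and put
$$t_{\sigma\tau k}=(-1)^{\sigma_2\cdot\tau_1+\tau_2\cdot k_1+k_2\cdot\sigma_1}.$$
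View vectors $a,b,c\in\mathbb R^V$ as $q\times q$ matrices $A,B,C$, and let $F_{uv}=(-1)^{u\cdot v}$. Then
$$\sum_{\sigma,\tau,k}t_{\sigma\tau k}\,a_\sigma b_\tau c_k=\operatorname{tr}\big((AF)(BF)(CF)\big).$$
Since $F$ is invertible, the real rank $m$ of $\mathcal T$ equals that of $q\times q$ matrix multiplication. In particular, $q^2\le m\le q^3$ and $m=q^{\omega+o(1)}$.

If the entries of $A$ lie in $[-1,1]$, then $\|AF\|_F=\sqrt q\,\|A\|_F\le q^{3/2}$, and the same holds for $B$ and $C$. The trace is thus at most $q^{9/2}$ in absolute value, which proves (a) with $\eta=q^{-3/2}$.

Take $V_0=\{\sigma:\sigma_2\ne0\}$. Summing over $\tau_1$ proves (b). For each $\sigma\in V_0$, exactly half of the relations have $t_{\sigma\sigma k}=-1$, which proves (c).

For $\mathcal Y=\mathcal X(\mathcal T,m)$, Lemma B.1 and Corollary B.1 give
$$R(\mathcal Y)=O(m),\qquad D=\Omega\Big(\frac{m\,q^{3/2}}{\log m}\Big)=m^{1+3/(2\omega)-o(1)}.$$
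As $D_{\rm fit}(\mathcal Y)\to\infty$, Theorem 1 shows that $R(\mathcal Y)\to\infty$. ∎

*Proof of Theorem 4.* Use either of the two patterns above, with the same value of $m$ as before. Add a new entity $\tau^*$ for each $\tau\in V$, with subject vector zero. With $e_{ij}$ as in Lemma B.1, define for $i=(\sigma,f)$ and $j=(\tau,g)$
$$\theta_{ijk}=\tfrac14t_{\sigma\tau k}+\tfrac12e_{ij},\qquad\theta_{i\tau^*k}=t_{\sigma\tau k}.$$
This is a CP model of dimension $O(m)$ with scores in $[-1,1]$. Consider a B-CP model that preserves its order.

If $(\sigma,k)$ is active, then $\theta_{iik}=1/4$, while the other entities in $\{\sigma\}\times\{0,1\}^m$ have scores in $[-1/3,-1/6]$. This gives property 1 of Lemma B.3.

For $\sigma\in V_0$, half of the new objects have real score $1$ and half have real score $-1$. B-CP must place the first half above the second. If $(\sigma,k)$ is active, it must also place all scores that define $\operatorname{spr}(i,k)$ between the two halves. Therefore
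$$\sum_\tau t_{\sigma\tau k}S_{i\tau^*k}\ge\frac n2\operatorname{spr}(i,k),$$
which gives property 2. Lemma B.3 now yields the same two bounds as in the proofs of Theorems 2 and 3. ∎

## Appendix C. Proof of Theorem 5

Throughout, $t_{\sigma\tau}$ is the matrix (B.1), and we omit the relation index.

**Lemma C.1.** $D_{\rm rank}(\mathcal X_n)\ge cn^{5/4}/\log n$.

*Proof.* Suppose that a B-CP model of dimension $D$ ranks $\mathcal X_n$. We may assume $D\le n^2$. Absorb the relation vector into the subject vectors, so that $S_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\{\pm1\}^D$.

Let $\beta_i$ be the largest integer score of a false object for subject $i$. In $\mathbb R^{D+1}$ put
$$u_i=(a_i,\,-\beta_i/\sqrt D),\qquad v_j=(b_j,\,\sqrt D).$$
These vectors have squared norm at most $2D$. The inner product $\langle u_i,v_j\rangle=S_{ij}-\beta_i$ is positive for true triples and nonpositive for false ones.

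*Step 1: scores between types are small on average.* Choose any subject $i_\sigma$ and any object $j_\sigma$ of each type $\sigma$. For $\sigma\ne\tau$,
$$|\langle u_{i_\sigma},v_{j_\tau}\rangle|=t_{\sigma\tau}\langle u_{i_\sigma},v_{j_\tau}\rangle .$$
For $\sigma=\tau$ the two sides differ by at most $4D$. The matrix $(t_{\sigma\tau})$ has operator norm $\sqrt n$, so the sum of the right side over all $\sigma,\tau$ is at most $\sqrt n\cdot n\cdot2D$. Hence, for every such choice,
$$\frac1{n^2}\sum_{\sigma,\tau}|\langle u_{i_\sigma},v_{j_\tau}\rangle|\le\frac{6D}{\sqrt n}=:\zeta.\tag{C.1}$$

*Step 2: some type has small Gaussian widths.* Let $P_\sigma$ be the convex hull of the vectors $\pm u_i$ with $i$ of type $\sigma$, and define $Q_\sigma$ in the same way from the $v_i$. Form the Minkowski averages
$$K=\frac1n\sum_\sigma P_\sigma,\qquad K'=\frac1n\sum_\sigma Q_\sigma .$$
The set $K$ is the convex hull of the vectors $\frac1n\sum_\sigma\pm u_{i_\sigma}$, and similarly for $K'$. So (C.1) gives $|\langle u,v\rangle|\le\zeta$ on $K\times K'$. Adding a sufficiently small ball to $K$ produces a symmetric convex body $K_0\supset K$ with $K'\subset2\zeta K_0^\circ$.

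Apply Fact 3 to $K_0$. Replace each $u_i$ by $\Phi u_i$ and each $v_j$ by $\Phi^{-\mathrm T}v_j$, which preserves all the inner products $\langle u_i,v_j\rangle$. By additivity of width,
$$\Big(\frac1n\sum_\sigma w(P_\sigma)\Big)\Big(\frac1n\sum_\sigma w(Q_\sigma)\Big)=w(K)\,w(K')\le C\zeta D\log n .$$
By the Cauchy–Schwarz inequality, some type $\sigma$ satisfies $w(P_\sigma)\,w(Q_\sigma)\le C\zeta D\log n$.

*Step 3: that type has too few score values.* By Fact 4, its subject vectors can be covered by $2^{n/4}$ balls of radius $Cw(P_\sigma)/\sqrt n$. Its object vectors can be covered by $2^{n/4}$ balls of radius $Cw(Q_\sigma)/\sqrt n$. Among its $2^n$ entities, therefore, some set $I_0$ of at least $2^{n/2}$ entities shares both balls.

Fix $o\in I_0$. For all $i,j\in I_0$,
$$|S_{ij}-S_{io}-S_{oj}+S_{oo}|=|\langle u_i-u_o,\,v_j-v_o\rangle|\le\frac{C\zeta D\log n}n=:h .$$
The score $S_{oj}$ takes at most $D+1$ values. Pass to a subset $I\subset I_0$ on which it is constant, with $|I|\ge2^{n/2}/(D+1)$.

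For each $i\in I$, the integers $S_{ij}$ with $j\in I$ now lie in an interval of length $2h$, so they take at most $2h+1$ values. Moreover $S_{ii}>S_{ij}$ for $j\ne i$, because the model ranks $\mathcal X_n$. Lemma B.2 gives
$$2^{n/2}\le(D+1)^{2h+2}.$$
Thus $h\ge cn/\log n$. Since $h\le CD^2(\log n)/n^{3/2}$, we conclude that $D^2\ge cn^{5/2}/\log^2n$. ∎

**Lemma C.2.** $D_{\rm rank}(\mathcal X_n)\le Cn^{5/4}$.

*Proof.* Put $\phi(\sigma)=\sigma_1\cdot\sigma_2$. Then $\sum_{z\in V}(-1)^{\phi(z)+z\cdot y}=\sqrt n\,(-1)^{\phi(y)}$ for every $y\in V$. Taking $y=\sigma+\tau$ gives
$$\sqrt n\;t_{\sigma\tau}=-\sum_{z\in V}(-1)^{\phi(z)+\phi(\sigma)+z\cdot\sigma}\,(-1)^{\phi(\tau)+z\cdot\tau},\tag{C.2}$$
which is a sum of $n$ rank-one sign matrices.

Let $W=2n^{3/4}$, and give each type an independent uniform word $\pi_\sigma\in[n^{1/4}]^n$. Two words agree in $W/2$ positions on average. By Chernoff's inequality, for large $n$ there is a choice in which any two agree in at most $W$ positions. Also $2W\le n$ for large $n$.

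For $i=(\sigma,f)$ and $j=(\tau,g)$, define
$$G_{ij}=2W\,t_{\sigma\tau}+\#\{l\le2W:\pi_\sigma(l)=\pi_\tau(l)\}-\#\{l\le n:\pi_\sigma(l)=\pi_\tau(l),\ f_l\ne g_l\}.$$
If $\sigma=\tau$, then $G_{ij}$ is minus the Hamming distance between $f$ and $g$. If $\sigma\ne\tau$, then $|G_{ij}-2Wt_{\sigma\tau}|\le W$. In both cases, $G_{ij}\ge0$ exactly when the triple is true. So $G$ ranks $\mathcal X_n$.

By (C.2), the first summand of $G$ is a sum of $4n^{5/4}$ ternary terms. Expanding the two counts by position, letter and bit writes them with $4n$ and $2n^{5/4}$ ternary terms, respectively. Hence $G$ is a B-CP model of dimension $O(n^{5/4})$. ∎

Theorem 5 follows from Lemmas C.1 and C.2.
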